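# Pooling Reviews Across Co-Authors: Truthful and Near-Minimax Scoring for Arbitrarily Overlapping Teams

Claude

*Autonomous unpublished manuscript*

## Abstract

The Isotonic Mechanism reduces the noise in review scores by asking authors to rank their own papers. For co-authored papers, published mechanisms preserve truthfulness by cutting the submissions into blocks with a common author and treating each block separately. We ask how accurate a truthful mechanism can be without this restriction. We first determine the minimax squared error of an estimator that receives all true rankings for free. For $n$ papers with at most $r$ authors each, this error equals a packing number of the authorship hypergraph, up to a factor $r\,\mathrm{polylog}(n)$. We then construct a mechanism that attains it up to a factor $2^{O(r)}\mathrm{polylog}(n)$, and in which truthful ranking is an ex post Nash equilibrium. The guarantee holds on every hypergraph, however many papers an author writes or two authors share. For teams of bounded size, truthfulness therefore costs only logarithmic factors. Block mechanisms can lose a polynomial factor even with two authors per paper.

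## 1 Introduction

**Table 1.** Worst-case total squared error for $n$ papers, with at most $r$ authors per paper and at most $L$ papers per author. The quantity $\Lambda$ is introduced in Definition 4.1.

| Method | Truthful | Every hypergraph | One paper per pair of authors |
|---|---|---|---|
| Raw review scores | Yes | $n$ | $n$ |
| Block mechanisms [WXGS23] | Yes | $\Omega(nL^{-2/3})$ | $\Omega(n^{2/3})$ |
| Best estimator given the true rankings | Not required | $\Omega(\Lambda)$ and $\widetilde O(r\Lambda)$ | $\widetilde O(n^{1/2})$ |
| Algorithm 2 | Yes | $\widetilde O(4^r r^4\Lambda)$ | $\widetilde O(n^{1/2})$ |

Machine learning conferences make thousands of decisions from a few noisy reviews per paper. Authors often know which of their submissions are stronger, and Su [Su21] showed how to use this knowledge. The author ranks her papers, and the organizer projects the review scores onto that ranking. An author with convex utility does best by ranking truthfully, and the squared error on her $L$ papers falls from order $L$ to order $L^{1/3}$.

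Co-authorship complicates both the statistics and the incentives. Rankings from different authors chain together, so the reviews of one group carry information about the papers of another. Once a mechanism uses such chains, an author can borrow high scores from other people's papers by misreporting. Wu, Xu, Guo, and Su [WXGS23] prevent this by partitioning the papers into blocks with common authors. All comparisons between blocks are then discarded. This leaves the following question.

> *For a given authorship hypergraph, what is the smallest error of a truthful mechanism, and how far is it from the error achievable when the rankings are free?*

We answer this question up to logarithmic factors for every hypergraph with bounded team size. The main obstacle is repeated collaboration. When two authors share many papers, either of them can move the whole batch in her ranking, and the mechanism must use both rankings without rewarding such a move. We prove three results.

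- The minimax error with free rankings is characterized by a packing number $\Lambda$ (Theorem 4.2). An efficient estimator attains it by selecting comparisons under a cap on how often each paper is used.
- A truthful mechanism has error $O(4^r r^4\log^{11}n)\cdot\Lambda$ on every hypergraph (Theorem 5.3). No assumption is made on how teams overlap.
- Every block mechanism has error $\Omega(nL^{-2/3})$ (Proposition 4.5). This exceeds the error of our mechanism by a polynomial factor, including on hypergraphs where authors share polynomially many papers.

**Roadmap.** Section 2 discusses earlier work, and Section 3 sets up the model. Section 4 treats estimation with free rankings. Section 5 gives the truthful mechanism. Section 6 works through an example, and Section 7 concludes. The proofs are in the appendix.

## 2 Related Works

### 2.1 Author-Assisted Peer Review

The Isotonic Mechanism is due to [Su21], and we use its truthfulness theorem as a black box. The closest work to ours is [WXGS23]. It proves that truthful reporting is a payoff-dominant Nash equilibrium of the block mechanism, and gives a greedy algorithm for choosing the blocks. That algorithm is measured against the best partition, whereas our benchmark is the best estimator of any kind. Wen et al. [WSC+26] adapt the mechanism to best paper awards, including with overlapping authorship. Su et al. [SZC+26] discuss the ICML 2023 ranking experiment and how the benefit to an author depends on the length of her ranking.

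### 2.2 Estimation under Order Constraints

Risk bounds for isotonic regression are known on chains [Zha02], on lattices [CGS18, HWCS19], and on directed graphs [DZ20]. In these works the partial order is fixed. Here the hypergraph is fixed, and the order depends on the unknown scores. Our packing number is a variant of clustered coloring [Woo18]. The capped matching in our estimator extends the matching in Fulkerson's proof of Dilworth's theorem [Ful56]. Its analysis uses min-wise hashing [Bro97].

### 2.3 Mechanisms without Money

We draw on three classical ideas. Fixing the multiset of outcomes that an agent receives removes her incentive to exaggerate [JS07]. Splitting agents at random allows an outcome to be computed without the report of the agent it concerns [AFPT11]. Information held by several agents can be elicited in equilibrium by comparing their reports [Mas99]. We combine these ideas using sunflowers [ER60] and color-coding [AYZ95].

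## 3 Preliminary

Section 3.1 fixes notation, Section 3.2 states the problem, and Section 3.3 collects the known results we need.

### 3.1 Notations

Throughout, $n\ge2$, $[n]=\{1,\dots,n\}$, and $\ell=\lceil\log_2n\rceil$. Constants in $O(\cdot)$ are universal, and $\widetilde O(\cdot)$ also hides powers of $\ell$. We fix
$$D=200\ell,\qquad Q=2(\ell+1)D+1=O(\ell^2),\qquad \kappa=2^{17}Q\ell=O(\ell^3).$$

A *scale* is a number $b\in\{1,2,4,\dots,2^\ell\}$. The *windows of scale $b$* are the intervals $[\frac{t}{2b},\frac{t}{2b}+\frac1b]$ for $t=0,\dots,2b-2$. Every subinterval of $[0,1]$ of length at most $\frac1{2b}$ lies in one of them. Algorithms break ties by a fixed rule.

### 3.2 Problem Formulation

**Definition 3.1 (Scoring problem).** Each paper $i\in[n]$ has a nonempty team $T_i$ of at most $r$ authors. Author $a$ owns $I_a=\{i:a\in T_i\}$. These sets form the authorship hypergraph, which is public.

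The true scores are $R\in[0,1]^n$, and the review scores are $y\sim\mathcal N(R,I_n)$. The *true order* sorts the papers by $R_i$, with ties broken by index. Each author $a$ reports a ranking of $I_a$ without seeing $y$. A *mechanism* is a randomized map from $y$ and the reports to scores $\widehat R\in\mathbb R^n$.

**Definition 3.2 (Truthfulness).** Author $a$ has utility $\sum_{i\in I_a}U_a(\widehat R_i)$, where $U_a$ is convex, nondecreasing, and unknown to the mechanism. We assume that expected utilities are finite. A mechanism is *truthful* if, for all $R$ and all such utilities, reporting the true order maximizes each author's expected utility when the other authors report it. That is, truthful reporting is an ex post Nash equilibrium.

**Definition 3.3 (Risk).** The *risk* of a mechanism is $\sup_R\mathbb E\|\widehat R-R\|_2^2$ under truthful reports. We write $\mathsf{OPT}$ for the infimum of the risk over all mechanisms, truthful or not.

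### 3.3 Known Tools

For a ranking $\pi$, let $\mathrm{iso}_\pi$ be the Euclidean projection onto the cone of vectors ordered according to $\pi$. In the next two lemmas, $x\sim\mathcal N(\theta,\sigma^2I_s)$, and $\pi^\star$ is a ranking consistent with $\theta$.

**Lemma 3.4 ([Su21]).** For every convex nondecreasing $U$, the ranking $\pi^\star$ maximizes $\mathbb E\sum_iU(\mathrm{iso}_\pi(x)_i)$ over $\pi$.

**Lemma 3.5 ([Zha02]).** If $\max_i\theta_i-\min_i\theta_i\le V$, then
$$\mathbb E\|\mathrm{iso}_{\pi^\star}(x)-\theta\|_2^2=O\big(\sigma^2\log(es)+\sigma^{4/3}(sV^2)^{1/3}\big).$$

We also use the standard splitting of a Gaussian observation.

**Fact 3.6.** Let $\xi_1,\dots,\xi_Q$ be independent standard Gaussian vectors with average $\bar\xi$. The *copies* $y+\sqrt Q(\xi_q-\bar\xi)$, for $q\in[Q]$, are independent with law $\mathcal N(R,QI_n)$.

Indeed, the copies are jointly Gaussian. In each coordinate, their variance is $1+(Q-1)$ and their pairwise covariance is $1-1=0$.

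## 4 The Statistical Limit of Author Rankings

This section ignores incentives. Section 4.1 characterizes $\mathsf{OPT}$, Section 4.2 describes the estimator, and Section 4.3 bounds what block mechanisms can achieve.

### 4.1 The Ideal Error

Call two papers *adjacent* if they share an author.

**Definition 4.1 (Clustered packing number).** A set of papers is *$m$-clustered* if every connected component of the adjacency graph induced on it has at most $m$ papers. Let $N(b,m)$ be the largest size of a union of $b$ sets that are each $m$-clustered. Define
$$\Lambda=\max_{b\in\{1,2,3,\dots\}}\frac{N(b,b^2)}{b^2}\ \ge 1.$$

To interpret $\Lambda$, place the $b$ sets at $b$ different quality levels. Each component can then move by about $1/b$ without changing any ranking, and $b^2$ reviews cannot reliably detect the move.

**Theorem 4.2 (Ideal error).** On every authorship hypergraph,
$$\Lambda/32\le\mathsf{OPT}\le O(r\ell^6)\cdot\Lambda.$$

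The proof is in Appendices A.1 and A.3.

### 4.2 Localization by Capped Matchings

Averaging the reviews of papers ranked above $i$ gives an upper bound on $R_i$. The bound is useful only if those papers have nearly the same quality as $i$. We obtain this by capping the number of comparisons in which each paper appears. If the caps are nearly met, the differences in quality telescope. Otherwise, a minimum cut exhibits a set with few comparisons.

**Definition 4.3 (Thin set).** Given a reflexive transitive relation $\preceq$, a set is *$m$-thin* if each of its papers is comparable to at most $m$ of its papers, itself included.

---

**Algorithm 1: $\mathrm{Localize}(S,\preceq)$**

The algorithm has a separate copy of $y$ for each scale $b$ and each $d\in[D]$.

1. Place all papers of $S$ in the window $[0,1]$.
2. For $b=1,2,4,\dots,2^\ell$, set $m=\kappa b^2$. For $d=1,\dots,D$, process each window of scale $b$ whose current set of papers $W$ is nonempty:
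   - **(a)** Find a largest set $M$ of pairs $(i,i')\in W^2$ with $i\preceq i'$, such that each paper occurs at most $m$ times in each coordinate.
   - **(b)** If $|M|<0.99m|W|$, remove from $W$ a $4m$-thin set of at least $|W|/200$ papers (Lemma A.4). Output it as a *layer* with this scale and window.
   - **(c)** Otherwise, consider each $i$ that occurs at least $m/2$ times in each coordinate. Let $u_i$ and $v_i$ be the averages of copy $(b,d)$ over $\{i':(i,i')\in M\}$ and $\{i':(i',i)\in M\}$, respectively. If $[v_i-\frac1{32b},u_i+\frac1{32b}]\cap[0,1]$ lies in a window of scale $2b$, move $i$ to that window.
3. Output any papers left in a window as one more layer with that window.

---

At the last scale we have $|M|\le n|W|<0.99m|W|$, so no paper moves beyond it.

**Lemma 4.4 (Localization).** Suppose that:

- $\preceq$ is a partial order contained in the true order;
- $(S,\preceq)$ is independent of the copies used by the run.

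Then, with probability at least $1-|S|n^{-6}$, the run is *successful*, meaning that:

- every paper's true score lies in the window of its layer;
- there are at most $2Db$ layers of scale $b$, and each is $4\kappa b^2$-thin.

The proof is in Appendix A.3.

### 4.3 Hardness for Block Mechanisms

Call a mechanism *$L$-local* if each $\widehat R_i$ depends on $y$ only through at most $L$ entries, chosen independently of $y$ and the reports. If every author has at most $L$ papers, the block mechanism is $L$-local for every partition.

**Proposition 4.5.** Every $L$-local mechanism has risk at least $nL^{-2/3}/256$.

The proof is in Appendix A.1.

## 5 Truthful Pooling

Section 5.1 explains the design, Section 5.2 states the mechanism, and Section 5.3 gives its guarantees.

### 5.1 Sunflowers

**Definition 5.1.** A *sunflower with center $j$* is a set of papers of author $j$, no two of which share another author. Two papers are *double-linked* if they share at least two authors. Two authors are in *conflict* if they order some pair of papers differently.

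The mechanism computes provisional scores and then exchanges them among nearby papers of a sunflower. The center owns all these papers, so the exchange does not affect her utility. Every other author receives a score that was computed without her report.

An exchange among papers in a window of scale $b$ costs about $b^{-2}$ in squared error, up to logarithmic factors. When teams overlap heavily, any partition into sunflowers has many parts, and exchanging across all of $[0,1]$ is too expensive. However, heavy overlap also creates many double-linked pairs, and a single author cannot misreport such a pair without a conflict. We therefore first localize the papers using only these pairs. The next lemma shows that the resulting windows are narrow enough to offset the number of sunflowers.

**Lemma 5.2 (Informal version of Lemma B.2).** The layers obtained from the double-linked comparisons can be partitioned into sunflowers $F$, with scales $b_F$, so that $\sum_Fb_F^{-2}=\widetilde O(r^4\Lambda)$.

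The exchange uses three types of papers. Call a nonempty set *balanced* if no type accounts for more than half of it. To *rotate* a balanced set, list it by type and shift the list cyclically by the size $\mu$ of the largest type. This sends each paper to one of a different type. Indeed, the shift has cyclic distance at least $\mu$ in both directions, while each type occupies at most $\mu$ consecutive positions.

### 5.2 The Mechanism

Set $K=5\cdot4^r\ell$ and $B=100\ell$. Divide the copies of Fact 3.6 into two batches of size $(\ell+1)D$ and one final copy.

---

**Algorithm 2: Truthful pooling**

**Step 0 (Check).** If there is a conflict, give score $0$ to all papers of authors in conflict, give $\max(y_i,0)$ to every other paper $i$, and stop. Otherwise, let $\preceq_2$ be the reflexive transitive closure of the reported comparisons between double-linked papers.

**Step 1 (Sunflowers).** Run $\mathrm{Localize}([n],\preceq_2)$ on the first batch. In each layer, perform phases $x=2^\ell,2^{\ell-1},\dots,1$. In phase $x$, greedily compute an inclusion-maximal sunflower for each author among the remaining papers. If one has at least $x$ papers, remove it and repeat. Otherwise, end the phase.

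Each sunflower inherits the scale and window of its layer. Each paper inherits the center of its sunflower.

**Step 2 (Types).** The *petal* of a paper consists of its authors other than the center, together with one dummy author private to that paper. In each of $K$ rounds, color all real and dummy authors independently and uniformly from $\{0,1,2,3\}$.

- Let $k(i)$ be the first round in which the center of $i$ has color $0$ and its whole petal has a single nonzero color. This color is the *type* of $i$.
- A *piece* consists of the papers of one sunflower with a common value of $k(i)$.
- Papers in balanced pieces are *active*. Every other paper, including any with $k(i)$ undefined, receives the midpoint of its sunflower's window.
- A *class* consists of all active papers with a given round and type.

**Step 3 (Provisional scores).** Process each class $S$ using only the reports restricted to $S$.

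- **(a)** Label the centers of $S$ by distinct $\ell$-bit strings. For each bit position and bit value, run Localize on the papers whose center has that value in that position. Each run uses the second batch and the relation generated by the reports restricted to its own papers.
- **(b)** For $i\in S$ with center $j$, consider the runs whose bit value differs from that of $j$. Each paper $i'$ adjacent to $i$ in such a run supplies a bound. If their common authors rank $i'$ above $i$, the right endpoint of the window of $i'$ in that run is an upper bound. Otherwise, its left endpoint is a lower bound. Let $J_i$ be the set of points in $[0,1]$ that satisfy all these bounds.
- **(c)** Assign to $i$ a window containing $J_i$ of the largest possible scale. A *group* consists of the papers of $S$ with the same center and the same assigned window.
- **(d)** Let $G$ be a group of scale $b$. If $|G|\le b^2$, its provisional scores $p_i$ equal the midpoint of its window. Otherwise, apply isotonic regression to the final copy on $G$, using the center's ranking, and let $p_i$ be the positive parts of the result.

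**Step 4 (Exchange).** List each balanced piece in its center's reported order. Cut the list into consecutive *chunks* of size $B$, adding the remainder to the last chunk. A piece with fewer than $B$ papers is one chunk. If all chunks of the piece are balanced, rotate each chunk. Otherwise, rotate the whole piece. With $\tau$ the resulting permutation, set $\widehat R_i=p_{\tau(i)}$.

---

### 5.3 Guarantees

**Theorem 5.3 (Main result).** On every authorship hypergraph with $n$ papers and teams of size at most $r$, Algorithm 2 uses $\mathrm{poly}(n,4^r)$ arithmetic operations and has the following properties.

- **Part 1.** It is truthful.
- **Part 2.** Its risk is $O(4^rr^4\ell^{11})\cdot\Lambda$, and hence $O(4^rr^4\ell^{11})\cdot\mathsf{OPT}$.

*Proof.* The algorithm consists of $\mathrm{poly}(n,K)$ maximum-flow computations, isotonic regressions, and elementary steps. Part 1 is Lemma B.1. Part 2 follows from Lemma B.5 and Theorem 4.2. ∎

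**Remark 5.4.** The loss relative to $\mathsf{OPT}$ is polylogarithmic for $r=O(\log\log n)$ and is $n^{o(1)}$ for $r=o(\log n)$. The mechanism never computes $\Lambda$.

## 6 Case Study

We compare the mechanisms on a family in which the amount of overlap is a parameter.

**Example 6.1.** There are $k$ authors, and each pair writes $s$ papers together. Thus $r=2$, $n=s\binom k2$, and $L=s(k-1)$.

A component of a $b^2$-clustered set that involves $v$ authors has at most $\min(b^2,sv^2)\le bv\sqrt s$ papers. Different components involve disjoint sets of authors. Hence $N(b,b^2)\le b^2k\sqrt s$, and
$$\Lambda\le k\sqrt s\le2\sqrt n.$$
Algorithm 2 therefore has risk $\widetilde O(\sqrt n)$ for all $k$ and $s$.

For $s=1$, Proposition 4.5 shows that every block mechanism has risk $\Omega(n^{2/3})$. For $s=k$, any two authors share $\Theta(n^{1/3})$ papers, and every block mechanism has risk $\Omega(n^{5/9})$.

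The case $s=k$ also shows the role of the localization in Step 1. A sunflower has at most $k-1$ papers, so any partition uses $\Omega(n^{2/3})$ sunflowers. If all of them had the window $[0,1]$, our bound on the exchange error would be at least of that order. Step 1 reduces it to $\widetilde O(\sqrt n)$.

## 7 Conclusion

For teams of bounded size, the best truthful risk and the best unconstrained risk both equal $\Lambda$ up to logarithmic factors, however the teams overlap. Truthfulness therefore does not require separating the papers into blocks.

The result has three limitations. First, the loss is exponential in $r$, and we do not know whether any dependence on $r$ is necessary. Second, we assume Gaussian noise of known variance in order to split the review scores. Third, truthfulness is a weak equilibrium that relies on co-authors agreeing about their joint papers. We do not claim that it is unique, payoff dominant, or resistant to collusion. Attaining the same risk in dominant strategies for arbitrary overlaps remains open.

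# Appendix

**Roadmap.** Appendix A proves the statistical results. Appendix B analyzes Algorithm 2.

## A Missing Proofs in Section 4

We prove the lower bounds in A.1, two facts about clustered sets in A.2, and the upper bound in A.3.

### A.1 Lower Bounds

**Fact A.1 (Two-point bound).** Suppose a uniform bit selects one of two Gaussian laws with identity covariance, whose means are at distance at most $\Delta$. Suppose it also selects one of two targets at distance $\delta$. Then every estimator of the target has expected squared error at least $(1-\Delta/2)\delta^2/4$.

*Proof.* By Pinsker's inequality, the two laws have common mass at least $1-\Delta/2$. The squared distances from any point to the two targets average to at least $\delta^2/4$. ∎

*Proof of the lower bound in Theorem 4.2.* Fix $b$ and disjoint $b^2$-clustered sets $S_1,\dots,S_b$ of total size $N(b,b^2)$. For each component $C$ of each $S_t$, draw an independent uniform bit $\theta_C$, and set
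$$R_i=\frac tb-\frac{\theta_C}{2b}\qquad(i\in C).$$
Give all other papers score $0$.

Adjacent papers in the same $S_t$ lie in the same component and have equal scores. The order of every other adjacent pair is also independent of $\theta$. Hence the reports do not depend on $\theta$.

Condition on all bits except $\theta_C$, and apply Fact A.1 with $\Delta=\delta=\sqrt{|C|}/(2b)\le1/2$. The expected error on $C$ is at least $3|C|/(64b^2)$. Summing over the components and maximizing over $b$ proves the bound. ∎

*Proof of Proposition 4.5.* Let $b=\lceil L^{1/3}\rceil$. Independently draw uniform $t_i\in[b]$ for $i\in[n]$ and uniform bits $\theta_1,\dots,\theta_b$. Set $R_i=t_i/b-\theta_{t_i}/(2b)$. Again, the reports do not depend on $\theta$.

Among the entries used for $\widehat R_i$, the number of papers $i'$ with $t_{i'}=t_i$ has mean at most $1+L/b\le2b^2$. It is therefore at most $4b^2$ with probability at least $1/2$. On this event, Fact A.1 applies to the bit $\theta_{t_i}$ with $\Delta=1$ and $\delta=1/(2b)$. Thus
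$$\mathbb E(\widehat R_i-R_i)^2\ge\frac1{64b^2}\ge\frac{L^{-2/3}}{256}.$$
Summing over $i$ finishes the proof. ∎

### A.2 Clustered Sets

**Fact A.2.** For positive integers $\lambda,\mu,b$, we have $N(\lambda b,\mu b^2)\le\lambda\mu b^2\Lambda$.

*Proof.* By splitting each component into $\mu$ parts, we can write a $\mu b^2$-clustered set as a union of $\mu$ sets that are $b^2$-clustered. Divide the resulting $\lambda\mu b$ sets into $\lambda\mu$ collections of $b$ sets. Each collection covers at most $b^2\Lambda$ papers. ∎

**Lemma A.3 (Thin sets contain large clustered sets).** Suppose that:

- $S$ is $m$-thin under a partial order $\preceq$;
- $\mathcal C$ is a family of chains in $S$, and each paper lies in at most $\rho\ge1$ of them.

Join two papers if they lie in a common member of $\mathcal C$. Then some $S'\subseteq S$ with $|S'|\ge|S|/(8\rho\ell)$ induces only components of size at most $m$.

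*Proof.* Let $V(i)=\{i'\in S:i\preceq i'\}$ and $\gamma=1/(2\rho)$. Sort the papers into buckets by $\lfloor\log_{1+\gamma}|V(i)|\rfloor$. Since $\ln(1+\gamma)\ge1/(3\rho)$, there are at most $1+3\rho\ln n\le4\rho\ell$ buckets. Let $S_0$ be the largest.

Draw a uniform permutation of $S$, and label each $i\in S_0$ by the first element of $V(i)$. For $C\in\mathcal C$, the sets $V(i)$ with $i\in C\cap S_0$ are nested, and their sizes differ by a factor of at most $1+\gamma$. With probability at least $1/(1+\gamma)\ge1-\gamma$, the first element of the largest set lies in the smallest. In that case all papers of $C\cap S_0$ have the same label.

Keep $i\in S_0$ if this happens for every $C\in\mathcal C$ containing $i$. Each paper is kept with probability at least $1/2$, so some outcome keeps at least half of $S_0$. All papers in a component of the kept set have the same label, and all are comparable to that label. By thinness, there are at most $m$ of them. ∎

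### A.3 Analysis of Localization

**Lemma A.4.** The thin set required in step 2(b) of Algorithm 1 exists and can be found from a minimum cut.

*Proof.* Build a network on two copies of $W$. The source and sink arcs have capacity $m$, and there is a unit arc from the left copy of $i$ to the right copy of $i'$ whenever $i\preceq i'$. The maximum flow is $|M|$.

In a minimum cut, let $X$ be the left vertices on the source side and $Y$ the right vertices on the sink side. Let $e(X,Y)$ count the unit arcs between them. Then
$$|M|=m(|W|-|X|)+m(|W|-|Y|)+e(X,Y).$$
Viewing $X$ and $Y$ as subsets of $W$ and setting $Z=X\cap Y$, we get
$$0.01\,m|W|<m|W|-|M|\le m|Z|-e(Z,Z).$$
Thus $|Z|>|W|/100$ and $e(Z,Z)<m|Z|$. On average, a paper of $Z$ is comparable to fewer than $2m$ papers of $Z$. The papers comparable to at most $4m$ form at least half of $Z$, and they are a $4m$-thin set. ∎

*Proof of Lemma 4.4.* Each set $M$ is determined before its copy is used. Conditional on the past, the noise in each average is centered Gaussian with variance at most $2Q/m$. Its absolute value exceeds $1/(32b)$ with probability at most
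$$2\exp\big(-\kappa/(4096Q)\big)=2e^{-32\ell}.$$
There are at most $|S|Q$ averages, and $2Qe^{-32\ell}\le n^{-6}$. So, with probability at least $1-|S|n^{-6}$, no average has such noise. We work on this event.

Since $\preceq$ agrees with the true order, every interval in step 2(c) contains $R_i$. By induction, each paper's true score always lies in its current window.

Next, we show that step 2(c) moves at least half of $W$. Let $d_i^+$ and $d_i^-$ count the occurrences of $i$ in the first and second coordinates of $M$. We have $\sum_i(m-d_i^\pm)\le0.01m|W|$. Hence at most $0.04|W|$ papers fail to occur $m/2$ times in each coordinate.

Let $w$ be the left endpoint of the window. Since $0\le R_i-w\le1/b$ and $d_i^-\le m$,
$$\sum_{(i,i')\in M}(R_{i'}-R_i)=\sum_{i\in W}(R_i-w)(d_i^--d_i^+)\le\frac1b\sum_{i\in W}(m-d_i^+)\le\frac{0.01\,m|W|}{b}.$$
Every term on the left is nonnegative. For each paper considered in step 2(c), let $g_i$ be the value of $u_i-v_i$ without noise. Each pair of $M$ contributes to at most two of these values, with weight at most $2/m$. Therefore $\sum_ig_i\le0.04|W|/b$, and at most $0.32|W|$ papers have $g_i>1/(8b)$.

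Every other considered paper has an interval of length at most $\frac1{8b}+\frac4{32b}=\frac1{4b}$, so it moves. At least $0.64|W|$ papers move in total.

Each iteration thus removes at least a $1/200$ fraction of $W$. Since $n(1-1/200)^D<1$, step 3 outputs nothing. There are fewer than $2b$ windows of scale $b$, and each produces at most $D$ layers, all from step 2(b). ∎

**Corollary A.5.** Suppose $\preceq$ is generated by all true rankings restricted to $S$. In a successful run, the layers of scale $b$ contain $O(r\ell^5b^2\Lambda)$ papers in total.

*Proof.* Apply Lemma A.3 to each layer, with the authors' sets of papers as the chains and $\rho=r$. By Fact A.2, the total is at most
$$8r\ell\cdot N(2Db,4\kappa b^2)\le64\,r\ell D\kappa\, b^2\Lambda.\qquad∎$$

*Proof of the upper bound in Theorem 4.2.* Run Algorithm 1 on $[n]$ with the order generated by all rankings, and output the window midpoints. In a successful run, each of the $\ell+1$ scales contributes $O(r\ell^5\Lambda)$ by Corollary A.5. Failure contributes at most $n\cdot n^{-5}\le\Lambda$. ∎

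## B Missing Proofs in Section 5

We prove truthfulness in B.1. We then bound the cost of the sunflowers in B.2, the cost of the groups in B.3, and the total risk in B.4.

Two consequences of Step 2 are used repeatedly. Both follow by looking at the colors in the round of the class.

- **(P1)** If the center of one paper in a class is an author of another paper in that class, she is also its center. This is because each paper of the class has exactly one author of color $0$.
- **(P2)** A petal author of an active paper $i$ owns no paper in the class of $\tau(i)$. Her color is the type of $i$, while all authors in that class have color $0$ or the type of $\tau(i)$.

### B.1 Truthfulness

**Lemma B.1.** Fix an author $a$. Suppose the other authors order all their double-linked pairs correctly, and report arbitrarily otherwise. Then the true ranking maximizes the expected utility of $a$.

*Proof.* If $a$ is truthful, there is no conflict and all scores are nonnegative. If she misorders a double-linked pair, she is in conflict with another author of that pair, and all her papers receive $0$. Since $U_a$ is nondecreasing, this cannot help her.

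It remains to compare reports that order every double-linked pair correctly. Condition on the colors and the two batches of copies. All such reports give the same relation $\preceq_2$, and hence the same outcome of Steps 1 and 2. The papers of $a$ fall into three cases.

**Case 1: Inactive papers.** Their scores are fixed by Steps 1 and 2.

**Case 2: Active papers with $a$ in the petal.** For such a paper $i$, the index $\tau(i)$ is determined by the report of its center, who is not $a$. By (P2), the class of $\tau(i)$ contains no paper of $a$. So $p_{\tau(i)}$ does not depend on her report.

**Case 3: Active papers with center $a$.** These papers form a union of pieces, so $\tau$ permutes them. Their total utility is therefore the sum of $U_a(p_i)$ over the groups with center $a$.

These groups do not depend on her report. Indeed, by (P1), the runs consulted for them in Step 3(b) contain no paper of $a$. For the same reason, the comparisons between her papers and the papers of those runs come from other authors.

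A group that receives a midpoint contributes a constant. On any other group, the final copy is still Gaussian with mean $R$ and covariance $QI$. The function $x\mapsto U_a(\max(x,0))$ is convex and nondecreasing. By Lemma 3.4, the true ranking maximizes the expected contribution of every such group simultaneously.

Adding the three cases and removing the conditioning proves the lemma. ∎

From now on, all reports are truthful.

### B.2 The Cost of the Sunflowers

**Lemma B.2 (Formal version of Lemma 5.2).** If the run in Step 1 is successful, then
$$\Phi:=\sum_Fb_F^{-2}=O(r^4\ell^7\Lambda),$$
where the sum is over the sunflowers of Step 1.

*Proof.* Fix a layer $Y$ of scale $b$, and set $m=4\kappa b^2$. Let $c(Y)$ be the largest size of an $m$-clustered subset of $Y$. Let $Y_x$ be the set of papers remaining at the start of phase $x$.

**Step 1: Sunflowers in $Y_x$ are small.** Each author has a maximal sunflower $F$ in $Y_x$ with $|F|<2x$. This follows from the end of the previous phase, or from $n<2x$ in the first phase.

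Let $F'$ be any other sunflower in $Y_x$ with the same center. By maximality, each paper of $F'\setminus F$ contains one of the at most $(r-1)|F|$ noncentral authors of $F$. Each such author occurs at most once in $F'$. Thus $|F'|\le r|F|<2rx$.

**Step 2: Separate the double links.** Apply Lemma A.3 to $Y_x$ under $\preceq_2$, with the chains $I_a\cap I_{a'}\cap Y_x$ for $a\ne a'$ and with $\rho=r^2$. We obtain at least $|Y_x|/(8r^2\ell)$ papers, divided into components of size at most $m$. Papers in different components share at most one author.

Choosing one paper of an author from each component she meets gives a sunflower. Hence every author meets fewer than $2rx$ components.

**Step 3: Separate the single links.** Select each component independently with probability $q=1/(4r^2x)$. Keep a paper if its own component is selected and no other component meeting its team is selected. The team meets at most $2r^2x$ components, so the paper is kept with probability at least $q/2$.

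Adjacent kept papers lie in the same component, so the kept set is $m$-clustered. Consequently,
$$c(Y)\ge\frac{|Y_x|}{64\,r^4\ell\,x}.$$

**Step 4: Sum.** Phase $x$ removes at most $|Y_x|/x\le64r^4\ell\,c(Y)$ sunflowers. Over all phases, $Y$ produces $O(r^4\ell^2)\,c(Y)$ sunflowers.

There are at most $2Db$ layers of scale $b$, and they are disjoint. By Fact A.2, their values $c(Y)$ sum to at most $N(2Db,4\kappa b^2)=O(\ell^4b^2\Lambda)$. Dividing by $b^2$ and summing over the scales proves the lemma. ∎

### B.3 The Cost of the Groups

Let $\phi(x)=\min(x,x^{1/3})$. This function is nondecreasing and concave with $\phi(0)=0$, so it is subadditive.

**Lemma B.3.** Suppose that:

- a set of papers is partitioned into at most $16b$ bands, and each band is partitioned into cells;
- papers in different cells of the same band are never adjacent.

Then $\sum_{\text{cells }C}\phi(|C|/b^2)=O(\ell\Lambda)$.

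*Proof.* In each band, the cells of size at most $b^2$ form a $b^2$-clustered set. By Fact A.2, these cells contribute at most $16\Lambda$.

For $q=1,2,4,\dots$, consider the cells with $q^3b^2<|C|\le8q^3b^2$. Split each into $8q$ parts of size at most $(qb)^2$. Within a band, taking one part from each cell gives a $(qb)^2$-clustered set. These cells are therefore covered by $128qb$ such sets, and their total size is at most $128(qb)^2\Lambda$.

Each of these cells satisfies $\phi(|C|/b^2)\le|C|/(qb)^2$, so together they contribute at most $128\Lambda$. At most $\ell$ values of $q$ occur. ∎

**Lemma B.4.** Suppose all runs for a class $S$ are successful. Then each paper of $S$ has its true score in its group's window, and
$$\sum_{\text{groups }G\subseteq S}\phi(|G|/b_G^2)=O(r\ell^7\Lambda),$$
where $b_G$ is the scale of $G$.

*Proof.* The reports are true and the windows of the runs are correct, so $R_i\in J_i$. This gives the first claim.

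Groups of scale $2^\ell$ contribute at most $n/4^\ell\le1$. Fix a smaller scale $b$. If $i$ is in a group of scale $b$, then $J_i$ lies in no window of scale $2b$, so its length exceeds $1/(4b)$. Therefore
$$\max J_i>R_i+\frac1{8b}\qquad\text{or}\qquad\min J_i<R_i-\frac1{8b}.\tag{1}$$

Call a paper *coarse* if some run for $S$ puts it in a layer of scale less than $16b$. There are $2\ell$ runs. Summing Corollary A.5 over these runs and scales, the number of coarse papers is $O(r\ell^6b^2\Lambda)$.

Let $X$ be the set of noncoarse papers in groups of scale $b$ that satisfy the first alternative of (1). Cut $[0,1]$ into $16b$ equal intervals, and divide $X$ into bands by true score. Divide each band into cells by center.

We claim that papers in different cells of a band are not adjacent. Suppose instead that $i$ and $i'$ are such a pair, with $i'$ above $i$. The labels of their centers differ in some bit. So a run consulted for $i$ contains $i'$. Since $i'$ is not coarse, its window in that run has length at most $1/(16b)$. Step 3(b) then gives
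$$\max J_i\le R_{i'}+\frac1{16b}\le R_i+\frac1{8b},$$
which contradicts $i\in X$.

Lemma B.3 thus applies to the cells of $X$. The noncoarse papers satisfying only the second alternative of (1) are handled in the same way, with the lower paper of an adjacent pair supplying a bound for the upper one.

The score interval of a band meets at most three windows of scale $b$. Each cell has a single center, so it meets at most three groups of scale $b$. By subadditivity and monotonicity of $\phi$,
$$\sum_{G:\,b_G=b}\phi(|G|/b^2)\le\frac{\#\{\text{coarse papers}\}}{b^2}+3\sum_{\text{cells }C}\phi(|C|/b^2)=O(r\ell^6\Lambda).$$
Summing over the scales finishes the proof. ∎

### B.4 The Total Risk

**Lemma B.5.** The risk of Algorithm 2 is $O(4^rr^4\ell^{11}\Lambda)$.

*Proof.* Fix $R$. For the analysis, cut every piece into chunks as in Step 4, whether or not it is balanced. Let $\mathcal E$ be the event that:

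1. all runs of Localize are successful;
2. $k(i)$ is defined for every paper;
3. every chunk of size at least $B$ is balanced.

This event depends only on the colors and the two batches, so it is independent of the final copy.

**Step 1: $\mathcal E$ is likely.** The inputs to the runs in Step 3 are independent of the second batch, so Lemma 4.4 applies to every run. Each paper is in at most $\ell+1\le n$ runs. Hence condition 1 fails with probability at most $n^{-4}$.

A petal has at most $r$ members, including its dummy author. So each round qualifies for a given paper with probability at least $\frac34\cdot4^{-r}$. Condition 2 fails with probability at most $ne^{-3.75\ell}\le n^{-4}$.

Fix the outcome of Step 1 of the mechanism and a sunflower $F$. Its petals are nonempty, disjoint, and exclude the center. Condition on the center's colors and on $k(i)$ for all $i\in F$. This determines the chunks of $F$. The types remain independent, and they are uniform by symmetry among the three nonzero colors. By Hoeffding's inequality, a chunk of size at least $B$ is unbalanced with probability at most $3e^{-B/18}$. Summing over the sunflowers, condition 3 fails with probability at most $3ne^{-B/18}\le n^{-4}$.

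**Step 2: Error outside $\mathcal E$.** Let $z$ be the noise in the final copy. All scores lie in $[0,1+\|z\|_\infty]$, and $\mathbb E\|z\|_\infty^2\le nQ$. The contribution to the risk is at most $3n^{-4}\cdot n(2+2nQ)=O(1)$.

**Step 3: Inactive papers and exchanges.** On $\mathcal E$, every piece with at least $B$ papers is a union of balanced chunks, so it is balanced. Each sunflower therefore has at most $KB$ inactive papers. Their total error is at most $KB\Phi$.

On $\mathcal E$, the permutation $\tau$ acts within chunks. The chunks of a piece of $F$ are consecutive in the true order, so the ranges of their true scores sum to at most $1/b_F$. Each chunk has fewer than $2B$ papers. Thus
$$\sum_{i\text{ active}}(R_{\tau(i)}-R_i)^2\le\sum_FK\cdot\frac{2B}{b_F^2}=2KB\Phi.$$
By Lemma B.2, $KB\Phi=O(4^rr^4\ell^9\Lambda)$.

**Step 4: Provisional scores.** Condition on an outcome of the colors and the two batches that lies in $\mathcal E$. Consider a group $G$ of scale $b$. If $|G|\le b^2$, its error is at most $|G|/b^2=\phi(|G|/b^2)$.

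Otherwise, $\phi(|G|/b^2)\ge1$. Taking positive parts does not increase the error, so Lemma 3.5 with $\sigma^2=Q$ and $V=1/b$ bounds the expected error by
$$O\big(Q\ell+Q^{2/3}(|G|/b^2)^{1/3}\big)=O(\ell^3)\,\phi(|G|/b^2).$$
There are at most $3K$ classes. By Lemma B.4,
$$\mathbb E\sum_{i\text{ active}}(p_i-R_i)^2=O(K\cdot\ell^3\cdot r\ell^7\Lambda)=O(4^rr\ell^{11}\Lambda).$$

**Step 5: Combine.** Every active paper satisfies
$$(\widehat R_i-R_i)^2\le2(p_{\tau(i)}-R_{\tau(i)})^2+2(R_{\tau(i)}-R_i)^2.$$
Since $\tau$ permutes the active papers and $\Lambda\ge1$, Steps 2 to 4 give the stated bound. ∎
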